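\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\BD}{BD}

\begin{document}
\title[Viscosity approximation with skipped steps]{Viscosity approximation with skipped steps: a sharp threshold in each dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H09, 47J25, 42A75, 52A35}
\keywords{Variational inequality; nonexpansive mapping; viscosity approximation; Banach density; Carath\'eodory's theorem}

\begin{abstract}
Consider a closed convex subset $Q$ of a real Hilbert space, a nonexpansive mapping $S$, a $\nu$-inverse strongly monotone operator $A$, a contraction $f$, and the process
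\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n).
\]
An iteration with $\lambda_n=0$ makes no use of $A$. We ask how many such iterations the process can tolerate. Under the usual conditions on $\{\alpha_n\}$ and for $\sup\lambda_n<2\nu$, we prove that in dimension $d$ the iterates converge to the expected common solution whenever the vanishing steps have upper Banach density less than $1/d$, wherever they are placed. The constant is sharp, and at density $1/d$ the only obstruction is an arithmetic progression of difference $d$. These facts come from a necessary and sufficient condition on $\{\lambda_n\}$, valid in each finite or infinite dimension, which involves trigonometric polynomials with at most $d$ frequencies. We also treat perturbations and constrained convex optimization, and we give a schedule that converges in every Hilbert space while evaluating $A$ at an arbitrarily small proportion of the iterations.
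\end{abstract}
\maketitle

\section{Introduction}

\noindent We work in a real Hilbert space $\Hc$, and we fix a number $\nu>0$. By a \emph{problem} in $\Hc$ we mean data $(Q,S,A,f)$ subject to the following assumptions.

\smallskip
\noindent(A1) The set $Q\subset\Hc$ is nonempty, closed and convex.

\noindent(A2) The mapping $S:Q\to Q$ satisfies $\|Sx-Sy\|\le\|x-y\|$ on $Q$.

\noindent(A3) The operator $A:Q\to\Hc$ satisfies $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ on $Q$.

\noindent(A4) The mapping $f:Q\to Q$ is Lipschitz with a constant $\rho\in[0,1[$.

\noindent(A5) The set $\Omega:=\Fix(S)\cap C$ is nonempty, where
\[
C:=\{q\in Q:\langle Aq,x-q\rangle\ge0\ \text{ for all }x\in Q\}.
\]
The sets $C$ and $\Omega$ are closed and convex. The point to be computed is the fixed point $q^*$ of the contraction $P_\Omega\circ f$, where $P_\Omega$ is the metric projection. It is characterized by
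\begin{equation}
q^*\in\Omega,\qquad\langle f(q^*)-q^*,x-q^*\rangle\le0\quad\forall x\in\Omega.\tag{VP}
\end{equation}

Takahashi and Toyoda \cite{TT} gave a weakly convergent method for finding a point of $\Omega$. Iiduka and Takahashi \cite{IT} then obtained strong convergence by means of a fixed anchor $u\in Q$. Replacing $u$ with $f(x_n)$, as in Moudafi's viscosity method \cite{Mou}, leads to the algorithm
\begin{equation}\label{Alg}
\left\{
\begin{array}{l}
x_1\in Q,\\
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_Q(x_n-\lambda_nAx_n),\quad n\ge1,
\end{array}
\right.
\end{equation}
studied in \cite{CZF,Cha,May}. May \cite[Theorem 4.1]{May} proved that $x_n\to q^*$ strongly if

\smallskip
\noindent(H1) $\alpha_n\in\,]0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and either $(\alpha_{n+1}-\alpha_n)/\alpha_n\to0$ or $\sum|\alpha_{n+1}-\alpha_n|<\infty$,

\smallskip
\noindent and if the steps $\lambda_n$ stay in a compact subset of $]0,2\nu[$ and satisfy $(\lambda_{n+1}-\lambda_n)/\alpha_n\to0$ or $\sum|\lambda_{n+1}-\lambda_n|<\infty$.

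Several later or parallel results allow less regular steps at the price of an assumption on $S$. Variation conditions can be dropped when the iterated mappings form a strongly nonexpansive sequence \cite{AK}, which is the case for averaged $S$ and steps in a compact subset of $]0,2\nu[$. In 2026, Sulaver \cite{Sul} considered the analogous scheme with a resolvent step and a strongly quasi-nonexpansive outer mapping. There the steps may tend to zero, and they may be arbitrarily small on a set of indices over which $\alpha_n$ is summable. Periodic families of mappings are treated in \cite{Bau,Cha}, under the hypothesis that the products over a period have only the common fixed points. The dimension of $\Hc$ plays no role in any of these results.

In this paper we keep $S$ an arbitrary nonexpansive mapping, and we ask \emph{how often the evaluation of $A$ may be skipped}, whether to save work or because its value is lost. Our only standing assumption on the steps is

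\smallskip
\noindent(H2) $0\le\lambda_n\le b$ for all $n$, for some $b<2\nu$.

\smallskip
\noindent Let $d\in\{1,2,\dots,\infty\}$. We call $\{\lambda_n\}$ \emph{safe in dimension $d$} if (\ref{Alg}) converges strongly to $q^*$ for every problem with $\dim\Hc\le d$, every $\{\alpha_n\}$ satisfying (H1), and every $x_1\in Q$. For $d=\infty$ the space is unrestricted. We measure the proportion of skipped steps by
\[
\delta:=\inf_{\varepsilon>0}\BD(\{n:\lambda_n<\varepsilon\}),\qquad
\BD(E):=\lim_{N\to\infty}\ \sup_{n\in\Z}\frac{|E\cap[n,n+N[\,|}{N},
\]
where $\BD$ is the upper Banach density. Our main result (Theorem \ref{Thr}) says that, for finite $d$,
\[
\delta<\frac1d\quad\Longrightarrow\quad\{\lambda_n\}\text{ is safe in dimension }d.
\]
It also identifies all the unsafe sequences with $\delta=1/d$. The transition is abrupt. If every $d$-th step is skipped, the algorithm solves all problems in $\R^{d-1}$, while in $\R^d$ its worst asymptotic error is as large as if $A$ were never evaluated. We deduce the threshold from an exact description of the safe sequences in each dimension (Theorem \ref{Crit}). None of these statements restricts the variation of $\{\lambda_n\}$.

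The usual proof, which starts from $x_{n+1}-x_n\to0$, is not available here. Instead we study averages of the iterates over long intervals on which the distance to $q^*$ hardly decreases. This borrows from nonlinear ergodic theory \cite{Bai,BB}, from the use of means by Shioji and Takahashi \cite{ST}, and from Furstenberg's correspondence principle \cite{Fur}. A related question in linear control is observability under data losses \cite{JKH}.

Section 2 collects the tools. Section 3 proves the necessary and sufficient condition. Section 4 derives the threshold and applies it to the perturbed algorithm and to convex optimization. Section 5 works out three examples.

\section{Preliminaries}

For $\lambda\in[0,2\nu]$ we put $\Theta_\lambda:=P_Q\circ(I-\lambda A):Q\to Q$, so that $\Theta_0=I$. It is known that $\Theta_\lambda$ is nonexpansive and that $\Fix(\Theta_\lambda)=C$ for $\lambda>0$ \cite[Lemma 2.4]{May}. The next lemma is also standard.

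\begin{lemma}\label{Lstep}
\begin{enumerate}
\item[(i)] For $x\in Q$, $q\in C$ and $\lambda\in[0,2\nu]$,
\[
\|\Theta_\lambda x-q\|^2\le\|x-q\|^2-\Big(1-\frac{\lambda}{2\nu}\Big)\|x-\Theta_\lambda x\|^2.
\]
\item[(ii)] Let $y_k\in Q$ converge weakly to $y$, and let $\mu_k\in[0,2\nu]$ converge to $\mu>0$. If $y_k-\Theta_{\mu_k}y_k\to0$, then $y\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $v=x-\Theta_\lambda x$ and $\Delta=Ax-Aq$. Since $P_Q$ is firmly nonexpansive, (A3) gives
\[
\|\Theta_\lambda x-q\|^2\le\|x-q\|^2-\lambda(2\nu-\lambda)\|\Delta\|^2-\|v-\lambda\Delta\|^2 .
\]
The two subtracted terms add up to $2\nu\lambda\|\Delta-\frac{v}{2\nu}\|^2+(1-\frac\lambda{2\nu})\|v\|^2$.

(ii) As $A$ is Lipschitz, $\|\Theta_{\mu_k}y_k-\Theta_\mu y_k\|\le|\mu_k-\mu|\,\|Ay_k\|\to0$. The demiclosedness principle \cite{BC} then gives $y\in\Fix(\Theta_\mu)=C$.
\end{proof}

\begin{lemma}[Xu \cite{Xu}]\label{LXu}
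Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nr_n+\eta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup r_n\le0$ and $\sum|\eta_n|<\infty$. Then $a_n\to0$.
\end{lemma}

We need a variant in which only moving averages are controlled. It is in the spirit of \cite{ST}.

\begin{lemma}\label{Lav}
Assume \emph{(H1)}, and let $\sigma\in\,]0,1]$, $c\in\R$ and $N\ge1$. Let $\{a_n\}$ and $\{t_n\}$ be bounded real sequences such that, for all large $n$,
\[
a_{n+1}\le(1-\sigma\alpha_n)a_n+\alpha_nt_n,\qquad\frac1N\sum_{j=0}^{N-1}t_{n+j}\le c .
\]
Then $\limsup a_n\le c/\sigma$.
\end{lemma}

\begin{proof}
The sequence $\psi_n=\sum_{j=0}^{N-1}\frac{N-1-j}{N}t_{n+j}$ is bounded, and
\[
t_n=\frac1N\sum_{j=0}^{N-1}t_{n+j}+\psi_n-\psi_{n+1}.
\]
Hence $\tilde a_n=a_n+\alpha_n\psi_n-c/\sigma$ satisfies, for large $n$,
\[
\tilde a_{n+1}\le(1-\sigma\alpha_n)\tilde a_n+\sigma\alpha_n^2\psi_n+(\alpha_{n+1}-\alpha_n)\psi_{n+1}.
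\]
By (H1), Lemma \ref{LXu} applies to the positive part $\tilde a_n^+$, which therefore tends to $0$.
\end{proof}

Our last tool comes from harmonic analysis on $\mathbb T=\R/2\pi\Z$. We use two classical facts \cite{Kat}. By Herglotz's theorem, a positive definite sequence is the Fourier transform of a finite positive measure. By Wiener's theorem, the Fourier coefficients of a finite complex measure without atoms tend to $0$ in quadratic Ces\`aro mean.

\begin{lemma}\label{Lsp}
Let $(\gamma(i-j))_{i,j\in\Z}$ be a real symmetric positive semidefinite matrix whose finite submatrices have rank at most $d\le\infty$. Let $G:\Z\to\R$ satisfy
\begin{equation}\label{dom}
\Big|\sum_jp_jG(j)\Big|^2\le\sum_{i,j}p_ip_j\gamma(i-j)
\end{equation}
for all finitely supported real sequences $\{p_j\}$. Then
\[
G(j)=\sum_{\theta\in\Lambda}c_\theta e^{ij\theta}+R(j),\qquad\sum_{\theta\in\Lambda}|c_\theta|<\infty,\qquad\frac1N\sum_{j=0}^{N-1}|R(j)|^2\to0,
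\]
where $\Lambda=-\Lambda\subset\mathbb T$ is countable, $|\Lambda|\le d$, and $c_{-\theta}=\overline{c_\theta}$. Moreover $\frac1N\sum_{j=0}^{N-1}G(j)\to c_0$, with the convention $c_\theta=0$ for $\theta\notin\Lambda$.
\end{lemma}

\begin{proof}
Write $\gamma(j)=\int e^{ij\theta}\,d\varsigma(\theta)$ with $\varsigma\ge0$. The functions $e^{ij\theta}$ span a dense subspace of $L^2(\varsigma)$, and their Gram matrix is the given one. Thus $\dim L^2(\varsigma)\le d$, and $\varsigma$ has at most $d$ atoms.

Applying (\ref{dom}) to real and imaginary parts gives $|\sum p_jG(j)|\le\|\sum p_je^{ij\theta}\|_{L^2(\varsigma)}$ for complex $p_j$. So $G(j)=\int e^{ij\theta}\phi\,d\varsigma$ for some $\phi\in L^2(\varsigma)$. Let $\Lambda$ be the set of atoms of the measure $\phi\varsigma$, let $c_\theta$ be their masses, and apply Wiener's theorem to the remaining part. Finally, $c_\theta=\lim\frac1N\sum_{j=0}^{N-1}G(j)e^{-ij\theta}$ for every $\theta$, which gives the symmetry and the last assertion.
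\end{proof}

\section{The convergence of the algorithm (\ref{Alg}) in dimension $d$}

Let $\mathcal T_d$ be the set of real-valued trigonometric polynomials
\[
h(j)=\sum_{\theta\in\Lambda}c_\theta e^{ij\theta},\qquad j\in\Z,
\]
with $\Lambda=-\Lambda\subset\mathbb T$ finite, $0\in\Lambda$, $|\Lambda|\le d$, and with mean $c_0>0$. Put $E_h:=\{j\in\Z:h(j)>0\}$. We say that $\{\lambda_n\}$ is \emph{$d$-resonant} if there are $h\in\mathcal T_d$ and integers $n_k\to\infty$ such that
\begin{equation}\label{res}
\lim_{k\to\infty}\lambda_{n_k+j}=0\qquad\text{for every }j\in E_h .
\end{equation}

\begin{theorem}\label{Crit}
Let $d\in\{1,2,\dots,\infty\}$ and assume \emph{(H2)}. Then $\{\lambda_n\}$ is safe in dimension $d$ if and only if it is not $d$-resonant.
\end{theorem}

Since $\mathcal T_\infty$ is the union of the $\mathcal T_d$ with $d$ finite, a sequence that is safe in every finite dimension is safe in every Hilbert space.

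We begin with some estimates on a sequence $\{x_n\}$ generated by (\ref{Alg}) under (H1) and (H2). Write $q=q^*$ and $w=f(q)-q$. Since $S\Theta_{\lambda_n}$ is nonexpansive and fixes $q$,
\begin{equation}\label{bdd}
\|x_{n+1}-q\|\le(1-(1-\rho)\alpha_n)\|x_n-q\|+\alpha_n\|w\|,
\end{equation}
so $\{x_n\}$ is bounded. Below, $M$ stands for constants that do not depend on the indices. Define
\[
z_n=\Theta_{\lambda_n}x_n,\qquad D_n=\|x_n-q\|^2-\|Sz_n-q\|^2\ge0 .
\]
We have $\|x_{n+1}-Sz_n\|\le M\alpha_n$. Together with Lemma \ref{Lstep}(i) and (H2), this gives
\begin{gather}
\|x_n-z_n\|\le M\sqrt{D_n},\qquad\|x_{n+1}-Sx_n\|\le M\big(\alpha_n+\sqrt{D_n}\big),\label{e1}\\
\big|\,\|x_{n+1}-q\|^2-\|x_n-q\|^2\big|\le M\alpha_n+D_n .\label{e2}
\end{gather}
The following lemma is the heart of the proof.

\begin{lemma}\label{Key}
Suppose that $\dim\Hc\le d$ and that $\{\lambda_n\}$ is not $d$-resonant. Let $I_k$ be finite intervals of positive integers with
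\[
\min I_k\to\infty,\qquad|I_k|\to\infty,\qquad\max_{n\in I_k}D_n\to0 .
\]
Then every weak cluster point of $\bar x_k:=\frac1{|I_k|}\sum_{n\in I_k}x_n$ belongs to $\Omega$.
\end{lemma}

\begin{proof}
We may assume that $\bar x_k$ converges weakly to some $p\in Q$.

\smallskip
\emph{Step 1: $Sp=p$.} By (\ref{e1}), there are $\varepsilon_k\to0$ such that $\|x_{n+1}-Sp\|^2\le\|x_n-p\|^2+\varepsilon_k$ for $n\in I_k$. Equivalently,
\[
\|p-Sp\|^2+2\langle x_n-p,p-Sp\rangle\le\|x_n-Sp\|^2-\|x_{n+1}-Sp\|^2+\varepsilon_k .
\]
Averaging over $I_k$ and letting $k\to\infty$, we get $\|p-Sp\|^2\le0$.

\smallskip
Suppose from now on that $p\notin C$. There are a unit vector $v$ and a real $\beta$ with
\[
\langle v,y-q\rangle\le\beta<\langle v,p-q\rangle\qquad\forall y\in C .
\]
Taking $y=q$ shows that $\beta\ge0$. We will prove that $\{\lambda_n\}$ is $d$-resonant.

\smallskip
\emph{Step 2: limit configurations.} Set $x_n=x_1$ and $\lambda_n=\lambda_1$ for $n\le0$. To each $n$ we attach the triple $\xi_n=(\ell,G,\Gamma)$ given, for $i,j\in\Z$, by
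\[
\ell_j=\lambda_{n+j},\qquad G(j)=\langle v,x_{n+j}-q\rangle,\qquad\Gamma(i,j)=\langle x_{n+i}-q,x_{n+j}-q\rangle .
\]
These triples lie in a compact metrizable space $X$, a countable power of a compact interval. Adding $1$ to all the indices defines a homeomorphism $\tau$ of $X$ with $\tau\xi_n=\xi_{n+1}$. For $L\ge1$, let $Y_L$ be the closure of
\[
\{\xi_m:\ m>L,\ D_{m+j}\le1/L\text{ for }|j|\le L\},
\]
and put $Y=\bigcap_LY_L$. The points of $Y$ are exactly the limits of sequences $\xi_{m_k}$ such that $m_k\to\infty$ and $D_{m_k+j}\to0$ for each $j\in\Z$. So $Y$ is compact and $\tau$-invariant. Every $(\ell,G,\Gamma)\in Y$ has the following properties.
\begin{enumerate}
\item[(a)] If $\ell_j>0$, then $G(j)\le\beta$.
\item[(b)] $\Gamma$ is symmetric and positive semidefinite, its finite submatrices have rank at most $d$, and $|\sum p_jG(j)|^2\le\sum p_ip_j\Gamma(i,j)$ for finitely supported real $\{p_j\}$.
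\item[(c)] $\Gamma(i+1,j+1)\ge\Gamma(i,j)$ for all $i,j$.
\end{enumerate}
Indeed, if $\ell_j>0$, then (\ref{e1}) and Lemma \ref{Lstep}(ii) show that the weak cluster points of $\{x_{m_k+j}\}_k$ lie in $C$. This proves (a). Property (b) holds for each $\xi_n$ and passes to the limit. For (c), the estimate (\ref{e2}) shows that $\Gamma(j,j)$ does not depend on $j$, while (\ref{e1}) gives
\[
\|x_{m_k+i+1}-x_{m_k+j+1}\|\le\|x_{m_k+i}-x_{m_k+j}\|+o(1).
\]
It suffices to square this inequality and pass to the limit.

\smallskip
\emph{Step 3: a stationary configuration with a large mean.} Let $\mu_k$ be the average of the point masses at $\xi_n$, $n\in I_k$. Along a subsequence, $\mu_k$ converges weakly to a probability measure $\mu$ on $X$, which is $\tau$-invariant because $|I_k|\to\infty$. For fixed $L$ and large $k$ we have $\mu_k(Y_L)\ge1-2L/|I_k|$. As $Y_L$ is closed, $\mu(Y_L)=1$, and hence $\mu(Y)=1$. Also
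\[
\int G(0)\,d\mu=\lim_k\langle v,\bar x_k-q\rangle=\langle v,p-q\rangle>\beta .
\]
By invariance, the function $\Gamma(i+1,j+1)-\Gamma(i,j)$ has integral zero, and by (c) it is nonnegative on $Y$. Thus, for $\mu$-almost every point, $\Gamma(i,j)$ depends only on $i-j$, and Lemma \ref{Lsp} applies to $G$. By dominated convergence and invariance, the mean $c_0$ of $G$ satisfies $\int c_0\,d\mu=\int G(0)\,d\mu>\beta$. We can therefore fix a point $\xi=(\ell,G,\Gamma)\in Y$ such that $G$ has the decomposition of Lemma \ref{Lsp} with $c_0>\beta$. Since $\beta\ge0$, we have $0\in\Lambda$.

\smallskip
\emph{Step 4: the resonance.} For each $L$, the sequence $t\mapsto\sum_{|j|\le L}|R(t+j)|^2$ has Ces\`aro mean zero. So there are integers $t_k\to\infty$ with $R(t_k+j)\to0$ for every $j$. Passing to a subsequence, we may assume that $\tau^{t_k}\xi\to(\ell',G',\Gamma')\in Y$ and that $e^{it_k\theta}\to\zeta_\theta$ for each $\theta\in\Lambda$. Then
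\[
G'(j)=\sum_{\theta\in\Lambda}c_\theta\zeta_\theta e^{ij\theta},\qquad\zeta_0=1,\quad\zeta_{-\theta}=\overline{\zeta_\theta},\quad|\zeta_\theta|=1 .
\]
Choose a finite symmetric set $\Lambda_0\subset\Lambda$, containing $0$, for which $\eta:=\sum_{\theta\in\Lambda\setminus\Lambda_0}|c_\theta|<c_0-\beta$. The polynomial
\[
h(j)=\sum_{\theta\in\Lambda_0}c_\theta\zeta_\theta e^{ij\theta}-\beta-\eta
\]
belongs to $\mathcal T_d$ and satisfies $h\le G'-\beta$. By (a), $\ell'_j=0$ for all $j\in E_h$. Since $\ell'_j=\lim_k\lambda_{m_k+j}$ for all $j$ and some $m_k\to\infty$, the sequence $\{\lambda_n\}$ is $d$-resonant. This contradiction shows that $p\in C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Crit}]
\emph{Sufficiency.} Suppose that $\{\lambda_n\}$ is not $d$-resonant and that $\dim\Hc\le d$. Put $a_n=\|x_n-q\|^2$, $s_n=\langle w,x_{n+1}-q\rangle$ and $\sigma=1-\rho^2$. We have
\[
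x_{n+1}-q=\big[\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(Sz_n-q)\big]+\alpha_nw .
\]
The inequality $\|y+y'\|^2\le\|y\|^2+2\langle y',y+y'\rangle$ and the convexity of the squared norm give
\begin{equation}\label{rec}
a_{n+1}\le(1-\sigma\alpha_n)a_n-(1-\alpha_n)D_n+2\alpha_ns_n .
\end{equation}
Fix $\varepsilon>0$. We claim that there is an integer $N$ such that
\begin{equation}\label{claim}
\frac1N\sum_{j=0}^{N-1}\big(s_{n+j}-N^2D_{n+j}\big)\le\varepsilon\qquad\forall n\ge N .
\end{equation}
Otherwise, for each $k$ there is an interval $I_k$ of length $k$, with $\min I_k\ge k$, such that $\frac1k\sum_{n\in I_k}(s_n-k^2D_n)>\varepsilon$. As $\{s_n\}$ is bounded, this forces $\sum_{n\in I_k}D_n\le M/k$. It also gives $\langle w,\bar x_k-q\rangle\ge\varepsilon-M/k$. By Lemma \ref{Key}, some $p\in\Omega$ then satisfies $\langle w,p-q\rangle\ge\varepsilon$, contrary to (VP). This proves (\ref{claim}).

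For large $n$ we have $1-\alpha_n\ge2N^2\alpha_n$, so (\ref{rec}) yields
\[
a_{n+1}\le(1-\sigma\alpha_n)a_n+2\alpha_n(s_n-N^2D_n).
\]
By (\ref{claim}) and Lemma \ref{Lav}, $\limsup a_n\le2\varepsilon/\sigma$. Since $\varepsilon$ is arbitrary, $x_n\to q$.

\smallskip
\emph{Necessity.} Suppose that (\ref{res}) holds for some $h\in\mathcal T_d$ with frequency set $\Lambda$ and mean $c_0$. Let $\Hc=Q$ be the space of real trigonometric polynomials on $\Z$ with frequencies in $\Lambda$, where $\langle x,y\rangle$ is the mean of the product $xy$. Its dimension is $|\Lambda|\le d$. The element $g(j)=\sum_{\theta\in\Lambda}e^{ij\theta}$ satisfies $\langle g,x\rangle=x(0)$ and $\|g\|^2=|\Lambda|$. Define
\[
(Sx)(j)=x(j+1),\qquad Ax=\frac{x(0)^+}{\nu|\Lambda|}\,g,\qquad f(x)=\mathbf 1,
\]
where $\mathbf 1$ is the constant sequence. The operator $S$ is orthogonal and fixes exactly the constants. Assumption (A3) follows from $(s^+-t^+)(s-t)\ge(s^+-t^+)^2$. Here $C=\{x:x(0)\le0\}$, so $\Omega$ consists of the nonpositive constants, and $q^*=0$.

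Passing to a subsequence in (\ref{res}), we may assume that $n_1\ge1$, $n_{k+1}>n_k+k$ and
\[
\sum_{j=0}^{k-1}\lambda_{n_k+j}\,h(j)^+\le\frac1k .
\]
Take $\alpha_n=1/k$ for $n_k\le n<n_{k+1}$, and $\alpha_n=1$ for $n<n_1$. This sequence decreases to $0$ and has infinite sum, so it satisfies (H1). Let $\{x_n\}$ be generated by (\ref{Alg}), and put $\phi_{k,j}=\langle x_{n_k+j},S^jh\rangle$. We have $\langle g,S^jh\rangle=h(j)$ and $\langle\mathbf 1,S^jh\rangle=c_0$, and $\{x_n\}$ is bounded. Hence, for $0\le j<k$,
\[
\phi_{k,j+1}\ge\frac{c_0}k+\Big(1-\frac1k\Big)\phi_{k,j}-M\lambda_{n_k+j}\,h(j)^+ .
\]
Iterating, we obtain
\[
c_0-\phi_{k,k}\le\Big(1-\frac1k\Big)^k(c_0-\phi_{k,0})+\frac Mk .
\]
If $x_n$ tended to $0$, then $\phi_{k,0}$ and $\phi_{k,k}$ would tend to $0$, and we would get $c_0\le c_0/e$. This is impossible, so $\{\lambda_n\}$ is not safe in dimension $d$.
\end{proof}

\section{The threshold $1/d$}

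We now turn Theorem \ref{Crit} into a condition on the number of skipped steps alone.

\begin{theorem}\label{Thr}
Assume \emph{(H2)}, and let $d\ge1$ be an integer.
\begin{enumerate}
\item[(i)] If $\delta<1/d$, then $\{\lambda_n\}$ is safe in dimension $d$.
\item[(ii)] If $\delta=1/d$, then $\{\lambda_n\}$ is unsafe in dimension $d$ exactly when there are integers $n_k\to\infty$ such that $\lambda_{n_k+dj}\to0$ for every $j\in\Z$.
\item[(iii)] If $\delta=0$, then $\{\lambda_n\}$ is safe in every Hilbert space.
\end{enumerate}
\end{theorem}

The proof rests on the next lemma. Its inequality is a form of Rado's centerpoint theorem \cite{Rad} for an orbit of an orthogonal operator. For other results on the density of positivity sets, see \cite{BG,Ism}.

\begin{lemma}\label{Lcar}
Let $d$ be finite and $h\in\mathcal T_d$. Then $\BD(E_h)\ge1/d$. Equality holds only if $E_h$ is a residue class modulo $d$.
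\end{lemma}

\begin{proof}
Write $E=E_h$. The sequences $v_t=h(\cdot+t)-c_0$, $t\in\Z$, span a real vector space $V$ of dimension at most $d-1$. We first show that $0$ lies in their convex hull. If not, there is a nonzero linear form $L$ on $V$ with $L(v_t)\ge0$ for all $t$. Now $t\mapsto L(v_t)$ is a nonnegative trigonometric polynomial of mean zero. Its square then has mean zero, so it vanishes by Parseval's identity. This gives $L=0$, a contradiction.

By Carath\'eodory's theorem, there is a relation
\begin{equation}\label{rel}
\sum_{i=1}^r\pi_iv_{t_i}=0,\qquad\pi_i>0,\qquad\sum_{i=1}^r\pi_i=1,
\end{equation}
with affinely independent $v_{t_i}$, and so with $r\le d$. Any relation of the form (\ref{rel}) means that $\sum_i\pi_ih(j+t_i)=c_0>0$ for all $j$. Hence the sets $E-t_i$ cover $\Z$, and $\BD(E)\ge1/r\ge1/d$.

Suppose now that $\BD(E)=1/d$. Then every relation (\ref{rel}) has at least $d$ terms. Moreover, if it has exactly $d$ terms, the sets $E-t_i$ form a partition of $\Z$. Indeed, $h$ is almost periodic: for each $\varepsilon>0$, the integers $t$ with $\sup_j|h(j+t)-h(j)|<\varepsilon$ have bounded gaps. So if two of the sets met, their intersection would have bounded gaps. Counting points in long intervals would then give $d\BD(E)>1$.

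Fix a relation with $d$ affinely independent terms. These terms form an affine basis of $V$. Given $t\in\Z$, write $v_t=\sum\beta_iv_{t_i}$ with $\sum\beta_i=1$. Let $s$ be the minimum of $\pi_i/\beta_i$ over the $i$ with $\beta_i>0$, attained at $i_0$. Then
\[
sv_t+\sum_{i\ne i_0}(\pi_i-s\beta_i)v_{t_i}=0
\]
is a convex combination with at most $d$ nonzero weights, and hence with exactly $d$. Comparing the two partitions, we find $E-t=E-t_{i_0}$. Thus $E$ has exactly $d$ distinct translates, and its group of periods is $d\Z$. Having density $1/d$, it is a single residue class.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thr}]
Suppose that (\ref{res}) holds for some $h$. For each $\varepsilon>0$, the set $\{n:\lambda_n<\varepsilon\}$ contains a translate of every finite subset of $E_h$. Therefore
\[
\BD(E_h)\le\delta .
\]
By Lemma \ref{Lcar}, this is impossible if $h\in\mathcal T_d$ and $\delta<1/d$. It is also impossible if $h\in\mathcal T_\infty$ and $\delta=0$. So (i) and (iii) follow from Theorem \ref{Crit}.

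If $\delta=1/d$ and $\{\lambda_n\}$ is $d$-resonant, then $E_h=r+d\Z$ for some $r$, and the integers $n_k+r$ have the property stated in (ii). Conversely, that property is (\ref{res}) for the indicator function of $d\Z$. This function equals $\frac1d\sum_{r=0}^{d-1}e^{2\pi ijr/d}$ and so belongs to $\mathcal T_d$.
\end{proof}

Safe sequences remain safe under the perturbations considered in \cite[Theorem 4.2]{May}, by the comparison argument used there.

\begin{theorem}\label{Pert}
Assume \emph{(H1)} and \emph{(H2)}. Suppose that $\dim\Hc\le d$ and that $\{\lambda_n\}$ is not $d$-resonant. Let $\omega_n\in\Hc$ satisfy $\|\omega_n\|/\alpha_n\to0$ or $\sum\|\omega_n\|<\infty$. Then, for any $y_1\in Q$, the sequence
\[
y_{n+1}=P_Q\big(\alpha_nf(y_n)+(1-\alpha_n)SP_Q(y_n-\lambda_nAy_n)+\omega_n\big)
\]
converges strongly to $q^*$.
\end{theorem}

\begin{proof}
Run (\ref{Alg}) from $x_1=y_1$. Since $x_{n+1}\in Q$,
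\[
\|y_{n+1}-x_{n+1}\|\le(1-(1-\rho)\alpha_n)\|y_n-x_n\|+\|\omega_n\| .
\]
Lemma \ref{LXu} gives $y_n-x_n\to0$, and Theorem \ref{Crit} gives $x_n\to q^*$.
\end{proof}

For constrained convex optimization we obtain the following rule.

\begin{corollary}
Let $Q,S,f$ satisfy \emph{(A1)}, \emph{(A2)} and \emph{(A4)} in $\R^d$. Let $\varphi:\R^d\to\R$ be convex with an $L$-Lipschitz gradient, and assume that $\Omega=\Fix(S)\cap\arg\min_Q\varphi$ is nonempty. Take $\{\alpha_n\}$ and $\{\omega_n\}$ as in Theorem \ref{Pert}, and $\lambda_n\in\{0\}\cup[a,b]$ with $0<a\le b<2/L$. Suppose that at most $m$ out of any $N$ consecutive steps vanish, where $md<N$. Then, for any $y_1\in Q$,
\[
y_{n+1}=P_Q\big(\alpha_nf(y_n)+(1-\alpha_n)SP_Q(y_n-\lambda_n\nabla\varphi(y_n))+\omega_n\big)
\]
converges to the solution of \emph{(VP)}.
\end{corollary}

\begin{proof}
By the Baillon--Haddad theorem \cite{BC}, $A=\nabla\varphi$ satisfies (A3) with $\nu=1/L$. In this case $C=\arg\min_Q\varphi$. Since $\delta\le m/N<1/d$, Theorems \ref{Thr} and \ref{Crit} show that $\{\lambda_n\}$ is not $d$-resonant. Theorem \ref{Pert} concludes.
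\end{proof}

\section{Examples}

In this section $\nu=1$. The three examples show what happens at the threshold, above it, and without (H2).

\smallskip
\noindent(A) \emph{The failure at the threshold can be total.} Let $d\ge2$. Take $\lambda_n=0$ if $d$ divides $n$, and $\lambda_n=1$ otherwise. Then $\delta=1/d$, so this sequence is safe in dimension $d-1$.

Let $\Hc=Q=\R^d$, with an orthonormal basis $\{\e_i\}$ indexed modulo $d$. For a fixed $\eta>0$, put
\[
S\e_i=\e_{i+1},\qquad f(x)=u:=\sum_i\e_i,\qquad g=(d+\eta)\e_0-u,\qquad Ax=\frac{\langle g,x\rangle}{\|g\|^2}\,g .
\]
Thus $A$ is the gradient of a least squares function. Since $\Fix(S)=\R u$ and $\langle g,u\rangle=\eta\ne0$, we have $\Omega=\{0\}$. The vectors $v_n=u+\eta\e_n$ satisfy $Sv_n=v_{n+1}$, and $\langle g,v_n\rangle=0$ unless $d$ divides $n$. Hence $\lambda_nAv_n=0$ for all $n$. As $A$ is symmetric,
\[
\langle x_{n+1},v_{n+1}\rangle=\alpha_n(d+\eta)+(1-\alpha_n)\langle x_n,v_n\rangle .
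\]
For \emph{every} $\{\alpha_n\}$ satisfying (H1), it follows that $\langle x_n,v_n\rangle\to d+\eta$, and so
\[
\liminf_{n\to\infty}\|x_n-q^*\|\ge\frac{d+\eta}{\sqrt{d+2\eta+\eta^2}} .
\]
The right-hand side tends to $\sqrt d=\|u-q^*\|$ as $\eta\to0$. On the other hand, (\ref{bdd}) gives $\limsup\|x_n-q^*\|\le\|u-q^*\|$ for any steps in $[0,2]$, even for $\lambda_n\equiv0$. Since $d$ is arbitrary, the example also shows that no positive bound on $\delta$ can replace $\delta=0$ in Theorem \ref{Thr}(iii).

\smallskip
\noindent(B) \emph{Most steps can be skipped if they are well placed.} Fix $\varepsilon\in\,]0,1[$. Take $\lambda_n=1$ if the fractional part of $\sqrt2\,n^2$ is less than $\varepsilon$, and $\lambda_n=0$ otherwise. By equidistribution, $A$ is evaluated at a proportion $\varepsilon$ of the iterations. We show that this sequence is safe in every Hilbert space.

We use Weyl's estimate, a direct consequence of van der Corput's inequality \cite{KN}: for irrational $\kappa$, the averages $\frac1N\sum_{j=0}^{N-1}e^{i(2\pi\kappa j^2+\theta j)}$ tend to $0$ uniformly in $\theta$. Let $h\in\mathcal T_\infty$. Let $\chi\ge0$ be a continuous function on $\R/\Z$ with integral $1$ and support in $]0,\varepsilon[$. Approximating $\chi$ uniformly by trigonometric polynomials, we get
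\[
\frac1N\sum_{j=0}^{N-1}\chi\big(\sqrt2\,(n+j)^2\big)h(j)\longrightarrow c_0>0\qquad\text{uniformly in }n .
\]
So there is an $N$ such that, for every $n$, some $j\in E_h\cap[0,N[$ has $\lambda_{n+j}=1$. This excludes (\ref{res}), and Theorem \ref{Crit} applies. By contrast, any sequence of period $p$ that contains a zero step is $p$-resonant.

\smallskip
\noindent(C) \emph{The bound $b<2\nu$ matters.} Let $\Hc=Q=\R^d$ with an orthonormal basis $\e_0,\dots,\e_{d-1}$, extended by $\e_{i+d}=-\e_i$. Put
\[
S\e_i=\e_{i+1},\qquad Ax=\langle x,\e_0\rangle^+\e_0,\qquad f(x)=\e_0 .
\]
Since $S^d=-I$, we have $\Omega=\{0\}$. Fix $m\ge1$ and let $p=(2m+1)d$. Define a $p$-periodic sequence of steps by taking, for $0\le n<p$,
\[
\lambda_n=0\ \text{ if }n\in\{0,2d,\dots,2(m-1)d\},\qquad\lambda_{2md}=2,\qquad\lambda_n=1\ \text{ otherwise}.
\]
Let $\{v_n\}$ be $p$-periodic, with $v_n=\e_n$ for $0\le n\le2md$ and $v_n=-\e_n$ for $2md<n<p$. The mappings $T_n=S\Theta_{\lambda_n}$ are nonexpansive and positively homogeneous, and $T_nv_n=v_{n+1}$. Thus $\|T_nx-tv_{n+1}\|^2\le\|x-tv_n\|^2$ for all $t>0$. Expanding and letting $t\to\infty$ gives $\langle T_nx,v_{n+1}\rangle\ge\langle x,v_n\rangle$, whence
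\[
\langle x_{n+1},v_{n+1}\rangle\ge\alpha_n\langle\e_0,v_{n+1}\rangle+(1-\alpha_n)\langle x_n,v_n\rangle .
\]
The sum of $\langle\e_0,v_n\rangle$ over a period is $(m+1)-m=1$. Lemma \ref{Lav}, applied to $-\langle x_n,v_n\rangle$, gives $\liminf\langle x_n,v_n\rangle\ge1/p$ for every $\{\alpha_n\}$ satisfying (H1). So $\{x_n\}$ does not converge to $q^*=0$.

Here the steps different from $1$ have density $\frac{m+1}{(2m+1)d}$, which is less than $\frac1d$ and tends to $\frac1{2d}$ as $m\to\infty$. Therefore, if the exceptional steps may take both values $0$ and $2\nu$, the threshold is at most $1/(2d)$. We have not determined its exact value in that setting.

\end{document}
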